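# Permanent exclusion with errors leads to group dissolution in long repeated public goods games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social exclusion is counted among the most effective remedies for free-riding, but the evolutionary evidence comes mostly from contests among a few error-free strategies. We study the repeated linear public goods game in which a contributor who pays for monitoring may permanently expel all non-contributors of the current round. Intended actions are sometimes omitted by mistake. We prove that exclusion then works against the group in long interactions. In infinite populations, with no restriction on memory, every state whose invasion barrier does not vanish with the game length earns asymptotically at most a fraction $1/N$ of the cooperative payoff, where $N$ is the group size. In finite populations there is a unique winner, provided that the error rate of exclusion is positive and at most $1/N^2$. Imitation with rare mutation selects the earliest excluder from every finite strategy set that is closed under $N$ simple modifications, including the set of all deterministic strategies of any given memory. The same holds in large populations with a small fixed mutation rate. Groups of earliest excluders shrink to a single member. In contrast, when errors are rare and exclusion has a suitable finite duration, every equilibrium of a long game is nearly efficient.

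## 1. Introduction

A group that produces a public good must protect it from members who do not contribute. Expelling them raises contributions in experiments [1]. It also has an evolutionary advantage over fines, because each expulsion enlarges the shares of those who remain, so that rare excluders can invade a population of defectors [2].

Liu, Xiao, Chen and Szolnoki [3] brought this mechanism into repeated interactions with costly monitoring. They found that cooperators, defectors and early excluders replace one another cyclically. Under rare mutation and strong selection, each holds the population for a third of the time. They left three issues open: conditional strategies, implementation errors, and readmission of the excluded. A later model allows an organiser to misidentify cooperators, but contains only two unconditional strategies [4]. Behind these issues lies a basic question. What does the option to exclude achieve when players make mistakes and are free to use it in any history-dependent way?

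Work on direct reciprocity suggests two possible answers. One is that no strategy wins for good [5]. The other is that evolution favours efficiency. In the repeated prisoner's dilemma with rare mistakes, strategies that resist invasion uniformly in the game length must be cooperative, under finite-complexity or symmetry assumptions [6, 7]. Recent simulations of imitation and mutation also reach maximal payoffs [8].

In this work we show that neither answer holds for permanent exclusion. Under the conditions of Theorem 3, one strategy wins in long games, whatever the memory of its competitors and whatever the costs of monitoring and exclusion. It is the earliest excluder of [3]. Its population is free of defectors and of second-order free-riders, yet loses a fraction $1-1/N$ of the benefit of cooperation. The reason is that a partner who can exclude is a danger to anyone who can err, so excluding first becomes self-protection.

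## 2. Model and Methods

We use the game of [3] with errors and unrestricted memory. A group of $N\ge2$ individuals is drawn from a well-mixed population and placed at random in seats $1,\dots,N$. Each round has three stages.

1. Each remaining member decides whether to contribute $c>0$. An intended contribution is omitted with probability $\varepsilon\in(0,1)$. We call those who do not contribute the *defaulters* of the round.
2. If there are defaulters, each contributor decides whether to exclude all of them. An intended exclusion is omitted with probability $\eta\in[0,1)$. If at least one is carried out, the defaulters leave for good. Everyone who carried one out pays $c_E\ge0$ per defaulter.
3. The contributions are multiplied by $F\in(1,N)$ and divided equally among the members who remain.

Errors are independent across players, stages and rounds. A contributor can never be excluded, so there is no antisocial exclusion. A player left alone faces no dilemma, and we let her always try to contribute.

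Another round follows with probability $w$, giving a mean length $\langle r\rangle=1/(1-w)$. Payoffs are exact expected totals, so round $t$ has weight $w^{t-1}$. (In [3] the length is replaced by its mean.) The largest possible mean payoff is

$$R=v\langle r\rangle,\qquad v=(1-\varepsilon)(F-1)c,$$

and unconditional cooperators attain it. The *efficiency* of a population is its mean payoff divided by $R$.

A player who pays the monitoring cost $\sigma\ge0$ observes the public history, that is, all realised contributions and exclusions. Other players do not observe their partners and cannot exclude. A *strategy* is any rule for monitoring, contributing and excluding that depends on the seat, the observed history and private randomisation. Rules with the same behaviour are identified.

Cooperators $C$ always try to contribute and defectors $D$ never do. Neither monitors. The excluder $E_\varsigma$ monitors, always tries to contribute, and tries to exclude defaulters in every round from round $\varsigma$ onwards. We write $E=E_1$ for the *earliest excluder*.

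For a strategy $s$ and $1\le n\le N$, we define its *hardening* $s^{[n]}$. This strategy monitors and follows $s$, with two exceptions:

- it tries to exclude whenever it is the only contributor of a round;
- it acts as $E$ in every round that begins with at most $n$ members.

With $s^{[0]}=s$, we have $(s^{[m]})^{[n]}=s^{[\max(m,n)]}$ and $s^{[N]}=E$. We call $s$ *$n$-hard* if $s^{[n]}=s$. A strategy set is *closed* if it contains all hardenings of its members.

Every finite set of strategies lies in a finite closed set. Moreover, for each $m$, the deterministic strategies that depend only on the seat, the current membership, the current round's contributions and the last $m$ rounds form a finite closed set.

**(a) Infinite well-mixed populations.** Co-players are sampled independently. If strategy $s$ has frequency $x_s$ and expected payoff $P_s$, the replicator equation is

$$\dot x_s=x_s(P_s-\bar P),\qquad \bar P=\sum_s x_sP_s. \tag{1}$$

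For questions of invasion, a polymorphic population can be treated as one randomised strategy. We say that $s$ *resists* $s'$ at frequency $\xi$ if $P_{s'}\le P_s$ when a fraction $\xi$ uses $s'$ and the rest use $s$. It has *invasion barrier* at least $\xi$ if it resists every strategy at every frequency in $(0,\xi]$.

**(b) Finite well-mixed populations.** We use the mutation–selection process of [3], with population size $Z\ge N$ and a set $S$ of $d\ge2$ strategies. Let $i_U$ be the number of $U$ players, and $f_U$ their expected payoff when co-players are sampled without replacement. In one step, a $U$ player switches to $V$ with probability

$$T_{U\to V}=(1-\mu)\frac{i_U}{Z}\frac{i_V}{Z-1}\frac1{1+e^{\beta(f_U-f_V)}}+\mu\frac{i_U}{(d-1)Z}. \tag{2}$$

Here $\mu$ is the mutation rate and $\beta>0$ is the intensity of selection.

As $\mu\to0$, the stationary distribution converges to that of a Markov chain on the homogeneous states [3, 9]. This chain moves from $U$ to $V$ with probability $\rho_{UV}/(d-1)$, where

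$$\rho_{UV}=\Big[1+\sum_{q=1}^{Z-1}\exp\Big(\beta\sum_{j=1}^q\big(f_U(j)-f_V(j)\big)\Big)\Big]^{-1} \tag{3}$$

and $j$ counts the $V$ players. We denote its stationary distribution by $\Pi$.

## 3. Results

All proofs are in the Electronic Supplementary Material. The error rates are held fixed as $w\to1$, and $\varepsilon$ may be arbitrarily small.

**(a) Evolutionary dynamics in infinite well-mixed populations.** We begin with the three strategies of [3]. In long games, errors remove their cyclic dominance.

**Theorem 1.** *Fix $\varsigma$. For all $w$ sufficiently close to $1$, every interior orbit of (1) on $\{C,D,E_\varsigma\}$ converges to the state of all excluders. The efficiency of that state is $1/N+O(1/\langle r\rangle)$.*

A cooperator among excluders still saves the monitoring cost. However, she is certain to be expelled eventually, whereas an excluder is the last survivor with probability $1/N$.

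One might expect more refined strategies to keep the group together, for example by forgiving isolated defaults or by retaliating against hasty excluders. The next theorem shows that no strategy or mixture can do so robustly. Put

$$B=\frac{NFc}{\varepsilon^{N-1}(1-\eta)}+(N-1)c_E+\sigma .$$

**Theorem 2.**

*(i) For every $w$, if a strategy or polymorphic population $s$ resists $s^{[1]}$ at some frequency $\xi\in(0,1)$, then its efficiency is at most*

$$\frac1N+\frac{2NB}{\xi v\langle r\rangle}.$$

*In particular, this bound holds for every population with invasion barrier at least $\xi$.*

*(ii) If $\eta>0$, there are $\xi_0>0$ and $w_0<1$ such that, for all $w\ge w_0$, residents using $E$ earn strictly more than every mutant $s\ne E$ at every frequency $\xi\le\xi_0$.*

Thus, when $\eta>0$, the best limiting efficiency compatible with a non-vanishing invasion barrier is exactly $1/N$. Part (i) allows the strategy to depend on $w$, and it also covers faultless exclusion.

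**(b) Evolutionary dynamics in finite well-mixed populations.** Theorem 2 leaves open where a population spends its time, since it could keep returning to efficient but fragile states. Our main result settles this.

**Theorem 3.** *Let $0<\eta\le1/N^2$ and $\beta>0$, and let $S$ be any finite closed strategy set.*

*(i) (Rare mutation.) For every $Z\ge N$ there are constants $\kappa_1,\kappa_2>0$ such that, for all $w$ sufficiently close to $1$,*

$$\Pi(E)\ge1-\kappa_1e^{-\kappa_2\langle r\rangle}.$$

*In particular, the long-run efficiency tends to $1/N$ as $w\to1$.*

*(ii) (Fixed mutation rate.) For every $\xi>0$ there are $\mu_0>0$ and $w_1<1$ with the following property. If $0<\mu\le\mu_0$ and $w\ge w_1$, then for all sufficiently large $Z$ the stationary probability that more than $\xi Z$ individuals use strategies other than $E$ is at most $e^{-Z}$.*

The earliest excluder need not be able to invade a given resident directly, because residents may unite against anyone who excludes. The proof follows the indirect route

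$$s\to s^{[1]}\to s^{[2]}\to\dots\to s^{[N]}=E .$$

The first step adds only exclusions that leave nobody to retaliate. Each later step changes behaviour at one group size. Retaliation has no force there, because behaviour in all smaller groups is already that of $E$. We show that the disadvantage of each step is bounded independently of the game length, at every mutant frequency. Leaving $E$, in contrast, costs an amount proportional to the game length.

**(c) Exclusion of finite duration.** Suppose now that an excluded player misses her share in the current round and the next $L$ rounds, and then returns.

**Proposition 4.** *In this game, every population in Nash equilibrium has efficiency at least $1-\Delta$, where*

$$\Delta=\varepsilon L+\frac{\eta F}{F-1}+\frac{(N-1)c_E}{v(L+1)}+\frac{(N-1)c_E+\sigma}{R}.$$

*The same bound holds for the lower limit of the time-averaged efficiency under (1), on any finite strategy set, whenever $E$ is initially present.*

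For small $\varepsilon$, the choice $L=\lceil\varepsilon^{-1/2}\rceil$ gives $\Delta=O(\sqrt\varepsilon+\eta+1/\langle r\rangle)$.

## 4. Discussion

Conditional strategies and errors, taken together, change the assessment of permanent exclusion in long interactions. Early exclusion does better than the error-free model predicts, since it wins outright. The population does far worse, since each group ends with one member. This loss is caused by selection: our errors never expel anyone by themselves, and a group of unconditional cooperators stays intact.

Several ingredients have precedents. That a long future encourages the elimination of rivals is known from models of conflict [10]. Boyd [11] observed that mistakes make strict stability possible by bringing every history into play. The proof of Theorem 3 compares the difficulty of entering and leaving a state, as in [12, 13], and Proposition 4 uses the no-regret property of the replicator equation [14]. What is new is the route by which every strategy, of any memory, can be carried to the same winner.

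The closest conclusion we know is that of Ali and Miller [15], who showed that temporary ostracism can outperform permanent ostracism. Their mechanism is a victim's incentive to conceal cheating, which plays no part here. Readmission also appears in the equilibrium analysis of [16], and quick readmission has been found beneficial in experiments [17].

Our results have limits. They concern long games, and the required length can be very large when errors are rare or the strategy set is rich. Theorem 3 describes stationary distributions and does not assert fast convergence. Global convergence of the replicator equation is proved only for three strategies.

We also rely on the linear public good of [2, 3], in which a lone contributor earns as much as a member of a full group. The selection of $E$ in Theorem 3(i) survives small gains from group size (Supplementary Section 2.3), but large gains are not covered. Neither are voting, or the selective exclusion of some of a round's defaulters. It would be valuable to know which of these can protect a group as readmission does.

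---

## Electronic Supplementary Material

Section 1 proves Theorems 1 and 2 and Proposition 4. Section 2 proves Theorem 3. The constants in $O(\cdot)$ depend only on $N,F,c,c_E,\sigma,\varepsilon,\eta$, and on $\varsigma$ in Section 1.2. They never depend on $w$, $Z$ or the strategies.

### 1. Evolutionary dynamics in infinite well-mixed populations

#### 1.1 Preliminaries

Give each seat an independent seed for private randomisation. In each round, give it also a contribution coin and an exclusion coin, which are *good* with probabilities $1-\varepsilon$ and $1-\eta$. An intended action is carried out exactly when its coin is good. Given the seeds, all intentions are functions of the public history.

We let play continue forever and weight round $t$ by $w^{t-1}$, with $w^\infty=0$. The expected payoff of seat $i$ is $u_i$.

Let $\tau_i$ be the first round in which $i$ is the only contributor and her exclusion coin is good. The finite values among $\tau_1,\dots,\tau_N$ are distinct.

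**Lemma 1.**

*(i) Under any strategies, the expected number of contributions by $i$ in rounds $t\le\tau_i$ is at most $1/p$, where $p=\varepsilon^{N-1}(1-\eta)$.*

*(ii) Suppose that in every round with at least two members, some member acts as $E$. Then the number $\lambda$ of rounds until one member remains satisfies $\mathbb E\lambda=O(1)$, and*

$$u_i=R\Pr(i\text{ is the last survivor})+O(1).$$

*Proof.* (i) The event that $\tau_i\ge t$ and $i$ contributes in round $t$ is independent of her exclusion coin and of the others' contribution coins in that round. Hence

$$\Pr(\tau_i=t)\ge p\Pr(\tau_i\ge t,\ i\text{ contributes in round }t).$$

Sum over $t$.

(ii) Each round with at least two members produces an exclusion with conditional probability at least $\varepsilon(1-\varepsilon)(1-\eta)$. So $\mathbb E\lambda=O(1)$, and the first $\lambda$ rounds contribute $O(1)$ to each payoff. Afterwards the survivor earns $Rw^\lambda$ in expectation, and $0\le R-Rw^\lambda\le v\lambda$. ∎

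#### 1.2 Three strategies: proof of Theorem 1

Let $x,y,z$ be the frequencies of $C,D,E_\varsigma$. Put $\phi=y/(x+y)$ and $\alpha=(1-z)^{N-1}$.

A group that starts with an excluder always retains one, so Lemma 1(ii) applies from round $\varsigma$ onwards. If it starts with $k\ge1$ excluders, each of them earns $R/k+O(1)$ and every other member earns $O(1)$. A group without excluders plays the ordinary public goods game. Averaging over groups gives

$$P_E=\frac RN\sum_{m=0}^{N-1}(1-z)^m+O(1)\ge R\alpha+\frac RN(1-\alpha)-O(1),$$

$$(1-\phi)P_C+\phi P_D=R(1-\phi)\alpha+O(1),\qquad P_D-P_C=gR\alpha+O(1),$$

where $g=(1-F/N)/(F-1)>0$. By (1),

$$
\begin{aligned}
\frac d{dt}\log\frac{z\phi}{1-z}
&=\big[P_E-(1-\phi)P_C-\phi P_D\big]+(1-\phi)(P_D-P_C)\\
&\ge R\Big[\frac{1-\alpha}N+\phi\alpha+g(1-\phi)\alpha\Big]-O(1)\\
&\ge R\min(1/N,g)-O(1).
\end{aligned}
$$

For large $R$ this is bounded below by a positive constant. Since $\phi\le1$, it follows that $z\to1$. The payoff at $z=1$ is $R/N+O(1)$. ∎

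#### 1.3 Pre-emption: proof of Theorem 2(i)

Fix any profile $(s_1,\dots,s_N)$, and call its play the *reference play*. Let $X_i=w^{\tau_i}$, with $\tau_i$ computed in this play. For a set $M$ of seats, put $\tau_M=\min_{i\in M}\tau_i$ and $X_M=w^{\tau_M}$, with $X_\emptyset=0$.

**Lemma 2.** *If each $i\in M$ switches to $s_i^{[1]}$, the resulting payoffs satisfy*

$$u_i\ge R\,\mathbb E\big[X_i\mathbf 1\{X_i=X_M\}\big]-B\qquad(i\in M), \tag{S1}$$

$$\sum_{j\notin M}u_j\le R\sum_{j\notin M}\mathbb E(X_j-X_M)^++B. \tag{S2}$$

*Proof.* Use the same seeds and coins. Omitted exclusions are invisible, so play agrees with the reference play through the contribution stage of round $\tau_M$. The player who attains $\tau_M$ then expels all others, and afterwards earns $RX_M$ in expectation.

Up to round $\tau_M$, a player in $M$ receives nonnegative shares. By Lemma 1(i), her expected expenses are at most $c/p+(N-1)c_E+\sigma\le B$. This proves (S1).

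Players outside $M$ earn nothing after round $\tau_M$. Contributions up to that round are of two kinds.

- Some are made by a player $i$ in a round $t\le\tau_i$. Their expected number is at most $N/p$, and each adds at most $Fc$ to the joint payoff outside $M$.
- The rest are made by some $j\notin M$ in a round with $\tau_j<t\le\tau_M$. Each adds at most $(F-1)c$ to that joint payoff.

The event $\tau_j<t\le\tau_M$ is determined before round $t$. So the second kind adds at most

$$v\,\mathbb E\sum_{\tau_j<t\le\tau_M}w^{t-1}=R\,\mathbb E(X_j-X_M)^+$$

for each $j$. This proves (S2). ∎

Now let every $s_i$ equal $s$. Order the $X_i$ as $X_{(1)}\ge\dots\ge X_{(N)}$, set $X_{(N+1)}=0$, and define

$$q_\ell=\mathbb E[X_{(\ell)}-X_{(\ell+1)}].$$

Then $q_\ell\ge0$ and $\sum_\ell q_\ell\le1$.

Consider a focal player in a population of residents $s$ and mutants $s^{[1]}$. Let $h(m)$ be the probability that $m$ specified co-players of hers are all residents. The seating is independent of the reference play.

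A mutant of rank $m$ has $X_i=X_M$ if the $m-1$ higher-ranked seats hold residents. Hence (S1) gives

$$\text{mutant's payoff}\ \ge\ \frac RN\sum_{\ell=1}^Nq_\ell\sum_{m=0}^{\ell-1}h(m)-B. \tag{S3}$$

The quantity $(X_j-X_M)^+$ is the sum of $X_{(\ell)}-X_{(\ell+1)}$ over those $\ell$ for which the top $\ell$ seats include $j$ and contain no mutant. Averaging (S2) over seatings gives

$$\text{resident's payoff}\ \le\ \frac RN\sum_{\ell=1}^Nq_\ell\,\ell\,h(\ell-1)+B. \tag{S4}$$

In an infinite population, $h(m)=(1-\xi)^m$. For $\ell\ge2$ we then have $\sum_{m<\ell}h(m)-\ell h(\ell-1)\ge\xi$, and for $\ell=1$ this difference is zero. With $Q=\sum_{\ell\ge2}q_\ell$, resistance therefore implies $\xi RQ/N\le2B$.

Applying (S4) with $h\equiv1$, the payoff of the pure resident population is at most

$$\frac RN\big[1+(N-1)Q\big]+B\le\frac RN+\frac{2NB}\xi .$$

Division by $R$ completes the proof. ∎

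#### 1.4 Stability of the earliest excluder: proof of Theorem 2(ii)

Assume $\eta>0$, and let $u_E=R/N+O(1)$ be the payoff in an all-$E$ group.

Place a strategy $s$ in a random seat, and evaluate its prescriptions along all-$E$ play. Let $t_0$ be the first round in which it prescribes a contribution or exclusion decision different from that of $E$. Define

$$\delta(s)=\mathbb E\,w^{t_0-1}.$$

This is nondecreasing in $w$. Every public history has positive probability under all-$E$ play, so $\delta(s)>0$ for $s\ne E$.

A non-monitoring player deviates in round 1 with probability at least $\varepsilon(1-\varepsilon)$. Hence the expected monitoring cost that $s$ saves is $O(\delta(s))$.

**Lemma 3.** *There are $\gamma>0$ and $w_0<1$ such that, for $w\ge w_0$, every strategy $s$ earns at most $u_E-\gamma R\delta(s)$ against $N-1$ earliest excluders.*

*Proof.* By Lemma 1(ii) and symmetry, the continuation payoff in an all-$E$ group of $n$ members is $R/n+O(1)$. Consider one deviation with $n\ge2$, followed by a return to $E$.

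A player who withholds her contribution is expelled with probability at least $(1-\varepsilon)(1-\eta)$. If she is not expelled, nobody is. She therefore loses at least

$$R(1-\varepsilon)(1-\eta)/n-O(1).$$

Suppose next that she is one of $k<n$ contributors and refrains from excluding. This changes the membership exactly when her exclusion coin is good and those of the other $k-1$ contributors are bad. She loses

$$R(1-\eta)\eta^{k-1}\Big(\frac1k-\frac1n\Big)+O(1).$$

Put $\gamma=(1-\varepsilon)(1-\eta)\eta^{N-2}/(4N^2)$. For large $R$, every single deviation loses at least $2\gamma R$.

By telescoping the continuation payoffs, the total loss of any strategy, apart from monitoring costs, is the expected weighted sum of these single-deviation losses along its own play. The first deviation alone contributes at least $2\gamma R\delta(s)$. The saving on monitoring is $O(\delta(s))$, which is at most $\gamma R\delta(s)$ for large $R$. ∎

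In any group of $E$ and $s$ players, play agrees with all-$E$ play until some mutant first deviates. Payoffs per round are bounded. So, for every group composition, each player's payoff averaged over seatings is within $B_0R\delta(s)$ of $u_E$, where $B_0=O(1)$.

At mutant frequency $\xi$, a player has a mutant co-player with probability at most $N\xi$. Lemma 3 gives

$$P_E-P_s\ge R\delta(s)\big[(1-N\xi)\gamma-2N\xi B_0\big].$$

This is positive for all $\xi\le\xi_0$, where $\xi_0>0$ depends neither on $s$ nor on $w$. ∎

#### 1.5 Exclusion of finite duration: proof of Proposition 4

An $E$ player is absent from a round only if one of her last $L$ contribution coins was bad. This has probability at most $\varepsilon L$.

When she is present and both her coins are good, only contributors share the pool, and she nets $(F-1)c$ before exclusion costs. If only her contribution coin is good, she nets at least $-c$. Otherwise she nets at least zero. Her expected net income per round is therefore at least

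$$v\Big[1-\varepsilon L-\frac{\eta F}{F-1}\Big].$$

Each co-player is excluded at most once in any $L+1$ consecutive rounds. So her exclusion costs total at most

$$(N-1)c_E\sum_{j\ge0}w^{j(L+1)}\le(N-1)c_E\Big(1+\frac{\langle r\rangle}{L+1}\Big).$$

Hence $P_E\ge(1-\Delta)R$ in every population. At a Nash equilibrium, $\bar P\ge P_E$. Under (1), integrating $\frac d{dt}\log x_E=P_E-\bar P$ gives

$$\frac1T\int_0^T\bar P\,dt\ge(1-\Delta)R+\frac{\log x_E(0)}T .\qquad ∎$$

### 2. Evolutionary dynamics in finite well-mixed populations

Throughout this section, $0<\eta\le1/N^2$.

#### 2.1 The contest at a fixed group size

An earliest excluder cannot guarantee herself a fair chance of survival, because the others may spare one another while attacking her. The next lemma shows that they cannot profit from this when they must first find out who the excluders are.

**Lemma 4.** *Let $G$ be a group of $n$ members, $2\le n\le N$, each with an arbitrary strategy. Let $M\subseteq G$ be a uniformly random set of size $k\ge1$, independent of the seeds and coins, and let its members act as $E$ instead. If $Y$ is the set of members left after the first exclusion, then $\Phi=|M\cap Y|/|Y|$ satisfies $\mathbb E\Phi\ge k/n$.*

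*Proof.* An exclusion occurs almost surely, as in Lemma 1(ii). The case $k=n$ is trivial, so let $k<n$. Fix all seeds.

*Step 1: a bound for each fixed $M$.* Take $i\in M$ and any round up to the first exclusion, and condition on the past. Let $I\ni i$ be the set of members who intend to contribute, and $K$ the set who do. Put $q=\Pr(\emptyset\ne K\ne G)$. By symmetry of the coins in $I$,

$$\mathbb E\,\frac{\mathbf 1\{i\in K,\ K\ne G\}}{|K|}=\frac q{|I|}\ge\frac qn .$$

If $i\in K\ne G$ and her exclusion coin is good, then $Y=K$. So this round contributes at least $(1-\eta)q/n$ to the expectation of $\mathbf 1\{i\in Y\}/|Y|$. It produces an exclusion with probability at most $q$.

Sum over rounds and over $i\in M$. From the start of any round not preceded by an exclusion, we obtain

$$\mathbb E[\Phi\mid M,\text{ past}]\ge(1-\eta)\frac kn. \tag{S5}$$

*Step 2: the first round that can reveal $M$.* Let $A_t$ be the set of members whose contribution coin is good in round $t$. Let $H_t\subseteq A_t$ consist of those whose exclusion coin is also good.

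Consider the history in which exactly $A_t$ contributes in each round and nobody is excluded. Let $\zeta$ be the first round along this history in which one of the following holds:

- (a) the original strategy of some $j\in A_t$ prescribes not contributing;
- (b) $A_t\ne G$ and $H_t\ne\emptyset$.

Before round $\zeta$, actual play follows this history for every $M$. The round $\zeta$ is almost surely finite, and it is independent of $M$, jointly with the coins. Write $A=A_\zeta$, $a=|A|$ and $H=H_\zeta$. We show that the conditional mean of $\Phi$ is at least $k/n$ in each case.

*Case 1: (a) holds.* Condition on $\zeta$, the earlier coins and the contribution coins of round $\zeta$. These determine that we are in this case, so the exclusion coins of the round are still fresh.

Fix $j$ as in (a). The contributor set $K$ satisfies

$$M\cap K=M\cap A,\qquad |K|\le a-\mathbf 1\{j\notin M\}.$$

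Given $M$, if $K\ne\emptyset$, the mean of $\Phi$ is at least $(1-\eta)|M\cap K|/|K|$. For $K=G$ this is (S5). For $K\ne G$ it holds because any member of $M\cap K$ tries to exclude. If $K=\emptyset$, the mean is at least $(1-\eta)k/n$ by (S5).

For $a\ge2$, we use

$$\mathbb E\big[|M\cap A|\,\mathbf 1\{j\notin M\}\big]=(a-1)\frac{k(n-k)}{n(n-1)}$$

to obtain

$$\mathbb E\Phi\ge(1-\eta)\,\mathbb E\frac{|M\cap A|}{a-\mathbf 1\{j\notin M\}}=(1-\eta)\frac kn\Big(1+\frac{n-k}{a(n-1)}\Big).$$

For $a=1$, the set $K$ is $\{j\}$ if $j\in M$ and is empty otherwise. So

$$\mathbb E\Phi\ge(1-\eta)\frac kn\Big(1+\frac{n-k}n\Big).$$

Both bounds are at least

$$\frac kn\Big(1-\frac1{n^2}\Big)\Big(1+\frac1{n(n-1)}\Big)=\frac kn\Big(1+\frac1{n^3}\Big).$$

*Case 2: (b) holds and (a) does not.* Now $K=A$ for every $M$. Condition on $\zeta$ and all coins through that round.

If the original strategy of some member of $H$ prescribes exclusion, then $Y=A$ for every $M$, and $\mathbb E\Phi=k/n$.

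Otherwise, $Y=A$ when $M\cap H\ne\emptyset$, and play continues when $M\cap H=\emptyset$. Put $b=|H|$, so that $1\le b\le a\le n-1$. If the second event has positive probability, then

$$\mathbb E\Big[\frac{|M\cap A|}a\ \Big|\ M\cap H=\emptyset\Big]=\frac{k(a-b)}{a(n-b)}=\frac kn\Big(1-\frac{b(n-a)}{a(n-b)}\Big)\le(1-\eta)\frac kn .$$

The last step uses $b(n-a)/[a(n-b)]\ge(n-1)^{-2}\ge\eta$. By (S5), the conditional mean of $\Phi$ on this event is at least as large. Hence $\mathbb E\Phi\ge\mathbb E|M\cap A|/a=k/n$. ∎

#### 2.2 The cost of hardening

**Lemma 5.** *There is a constant $B_1=O(1)$, $B_1\ge0$, such that the following hold for $1\le n\le N$.*

*(i) If $s$ is $(n-1)$-hard, then $f_{s^{[n]}}\ge f_s-B_1$ in every finite population consisting of $s$ and $s^{[n]}$, with both present.*

*(ii) For every profile $\mathbf s$ of $(n-1)$-hard strategies,*

$$\sum_{i=1}^N\big[u_i(s_i^{[n]},\mathbf s_{-i})-u_i(\mathbf s)\big]\ge-B_1 .$$

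*Proof.* First let $n=1$. With $j$ mutants in the population, the function $h$ of Section 1.3 is

$$h_{\rm mut}(m)=\binom{Z-j}m\Big/\binom{Z-1}m,\qquad h_{\rm res}(m)=\binom{Z-j-1}m\Big/\binom{Z-1}m$$

for a mutant and a resident, respectively. Both are nonincreasing in $m$, and $h_{\rm mut}\ge h_{\rm res}$. So (S3) and (S4) give (i).

For (ii), (S1) with $M=\{i\}$ gives $u_i(s_i^{[1]},\mathbf s_{-i})\ge R\,\mathbb EX_i-B$. Also, (S2) with $M=\emptyset$ gives $\sum_iu_i(\mathbf s)\le R\sum_i\mathbb EX_i+B$. Together these prove (ii).

Now let $n\ge2$. Take a profile of $(n-1)$-hard strategies, and let a uniformly random set $M$ of $k$ seats switch to their $n$-th hardenings.

Let $\theta$ be the number of rounds played before at most $n$ members remain, with $\theta=\infty$ if this never happens. Play in these rounds does not depend on $M$. Put $\Omega=R\,\mathbb Ew^\theta$. We claim that

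$$\sum_{i=1}^Nu_i\le\Omega+O(1)\quad\text{for every }M,\qquad \mathbb E_M\sum_{i\in M}u_i\ge\frac kN\Omega-O(1). \tag{S6}$$

All players are 1-hard, so player $i$ is alone after round $\tau_i$ of the actual play. By Lemma 1(i), the expected number of contributions made in groups of two or more is at most $N/p$. Up to $O(1)$, each payoff therefore equals the income earned while alone. At most one player earns such income, and only after round $\theta$. This proves the first inequality.

For the second, suppose $\theta<\infty$. Condition on the seeds, the play through round $\theta$, and $k'=|M\cap G|$, where $G$ is the set of members left. Then $M\cap G$ is a uniform subset of $G$ of size $k'$. Suppose $k'\ge1$.

- If $|G|<n$, everyone acts as $E$. By symmetry, the last survivor lies in $M$ with probability $k'/|G|$.
- If $|G|=n$, everyone acts as $E$ after the next exclusion. By symmetry and Lemma 4, that probability is at least $k'/|G|$.

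In both cases Lemma 1(ii) applies from round $\theta+1$ onwards. So the expected income of $M$ while alone is at least $Rw^\theta k'/|G|-O(1)$. This bound is trivial if $k'=0$. Given the play through round $\theta$, the mean of $k'/|G|$ is $k/N$, which proves (S6).

By (S6), for every group composition a mutant earns on average at least $\Omega/N-O(1)$, and a resident at most $\Omega/N+O(1)$. This gives (i). Comparing $k=1$ with $k=0$ gives (ii). ∎

We will also use a standard consequence of the excursion formula for stationary distributions. In a finite irreducible Markov chain, let $o$ be a state and $\mathcal B$ a set not containing it. The stationary probability of $\mathcal B$ is at most

$$\Pr\nolimits_o(\text{reach }\mathcal B\text{ before returning to }o)\cdot\max_x\mathbb E_x[\text{time to reach }o]. \tag{S7}$$

Finally, let $\delta_*>0$ be the minimum of $\delta(s)$ over $s\in S\setminus\{E\}$, evaluated at $w=w_0$. We assume $w\ge w_0$ from now on, so that $\delta(s)\ge\delta_*$.

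#### 2.3 Sufficiently small mutation rates: proof of Theorem 3(i)

By Lemma 5(i) and (3), each nontrivial step $s^{[n-1]}\to s^{[n]}$ has fixation probability at least

$$\rho_0=Z^{-1}e^{-\beta B_1Z}.$$

Since $S$ is closed, the embedded chain reaches $E$ from any state within $N$ steps with probability at least $(\rho_0/d)^N$. Its expected hitting time is therefore at most $N(d/\rho_0)^N$, independently of $w$.

Now place one mutant $s\ne E$ among $Z-1$ earliest excluders. By Lemma 3,

$$f_s(1)\le R/N-\gamma\delta_*R+O(1).$$

In the mutant's group, payoffs sum to $R+O(1)$ by Lemma 1(ii). So her co-players earn on average at least $R/N-O(1)$. The same bound holds in all-$E$ groups, and hence $f_E(1)\ge R/N-O(1)$.

Keeping only the term $q=1$ in (3) gives

$$\rho_{Es}\le\exp\big(-\beta[\gamma\delta_*R-O(1)]\big).$$

The result follows from (S7). ∎

**Remark (gains from group size).** Suppose that $\ell$ contributors produce $F_\ell\ell c$, where $F=F_1\le\dots\le F_N$, and keep the definition of $R$. In the proof above, linearity enters only through (S2) and (S4).

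In the proof of (S2), rounds containing a contribution of the first kind still add $O(1)$. In any other round $t$, if exactly $\ell$ players have $\tau_j<t$, each contribution adds at most $(F_\ell-1)c$. So (S4) holds with a larger constant and with $q_\ell$ multiplied by $(F_\ell-1)/(F-1)$.

Since $h_{\rm res}(\ell-1)\le\frac{Z-\ell}{Z-1}h_{\rm mut}(\ell-1)$, Lemma 5(i) and the bound on $\Pi(E)$ persist whenever

$$(F_\ell-1)(Z-\ell)\le(F-1)(Z-1)\quad\text{for all }\ell\le N.$$

#### 2.4 Fixed mutation rates: proof of Theorem 3(ii)

Assume $\mu\le1/2$. We bound the two factors in (S7), taking $o$ to be the all-$E$ state.

*Reaching $o$.* We construct a path from an arbitrary state in $N$ stages. At the start of stage $n$, all individuals are $(n-1)$-hard. Call an individual *converted* if she is $n$-hard.

Converted players contribute zero to the sum in Lemma 5(ii). So in every group, the gains of the unconverted members from hardening unilaterally sum to at least $-B_1$ times their number. Average this over all groups and seatings. If anyone is unconverted, it follows that some unconverted individual, of type $s$ say, would lose at most $B_1$ by switching to $s^{[n]}$. The next step of the path is this switch.

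If $s^{[n]}$ is absent, the step has probability at least $(\mu/d)(i_s/Z)$ by (2). This case occurs at most $d$ times in the stage.

If $s^{[n]}$ is present, compare one of its current users with our individual after her switch. Their pools of co-players differ in one individual, so their payoffs differ by $O(R/Z)$. For large $Z$ we get $f_{s^{[n]}}\ge f_s-B_1-1$. The step then has probability at least

$$\kappa\,\frac{i_s}Z\,\frac{i_{s^{[n]}}}Z,\qquad \kappa=\frac1{2(1+e^{\beta(B_1+1)})}.$$

The stage takes at most $Z$ steps. During it, the count of each type moves in one direction only. So the factors $i_U/Z$ belonging to one type $U$ have distinct positive numerators. If there are $j$ of them, their product is at least $j!/Z^j\ge e^{-Z}$.

The stage therefore has probability at least $(\mu/d)^de^{-dZ}\kappa^Z$. After stage $N$ everyone uses $E$. Consequently,

$$\max_x\mathbb E_x[\text{time to reach }o]\le NZ\,(d/\mu)^{Nd}e^{B_2Z},\qquad B_2=N\big(d+\log(1/\kappa)\big). \tag{S8}$$

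The constant $B_2$ depends neither on $\mu$ nor on $w$.

*Leaving $o$.* Let $m$ be the number of individuals not using $E$. If $m\le\xi Z$, any individual has only $E$ co-players with probability at least $1-N\xi$. All payoffs are $O(R)$.

It suffices to prove the theorem for small $\xi$. By Lemma 3, we may therefore assume that $\xi\le1/2$ and that, whenever $1\le m\le\xi Z$,

$$f_E-f_s\ge\gamma\delta_*R/2\quad\text{for every }s\ne E\text{ present}.$$

In this range, one step of (2) increases $m$ with probability at most

$$\nu=\mu+e^{-\beta\gamma\delta_*R/2},$$

and decreases it with probability at least $m/(8Z)$. Define

$$\psi(m)=\sum_{l=0}^{m-1}\frac{l!}{(8\nu Z)^l}.$$

Since $\psi(m+1)-\psi(m)=\frac m{8\nu Z}[\psi(m)-\psi(m-1)]$, the process $\psi(m)$ is a supermartingale while $1\le m\le m^*$, where $m^*=\lfloor\xi Z\rfloor$. Also $\psi(0)=0$ and $\psi(1)=1$.

By optional stopping, the probability of exceeding $m^*$ before returning to $o$ is at most

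$$\frac1{\psi(m^*+1)}\le\frac{(8\nu Z)^{m^*}}{m^*!}\le\Big(\frac{16e\nu}\xi\Big)^{\xi Z/2}, \tag{S9}$$

provided that $16e\nu\le\xi$ and $m^*\ge\xi Z/2$.

Choose $\mu_0$ and $w_1$ so that $(16e\nu/\xi)^{\xi/2}\le e^{-B_2-2}$ for all $\mu\le\mu_0$ and $w\ge w_1$. By (S7)–(S9), the stationary probability of $m>\xi Z$ is at most $NZ(d/\mu)^{Nd}e^{-2Z}$. This is below $e^{-Z}$ for all sufficiently large $Z$. ∎
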